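# One Swap is Enough: A Short Proof that Scoring Misses Optimal Utility-Fairness Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Most ranking systems give each document a score and then sort. Singh, Kash and Ohannessian recently proved that no such system, deterministic or randomized, can always attain the best trade-off between utility and group fairness. Their proof improves a sorted list by reversing it. This requires an asymmetry in the position weights, and a system of linear equations to find a query on which reversal helps. We show that it suffices to exchange two neighboring documents at any position where the weights drop. The resulting proof uses no lemmas and treats deterministic and randomized scores together. It also removes the asymmetry hypothesis: for queries of at least three documents, only constant weights escape the impossibility.

## 1 Introduction

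Sorting by a score is the usual way to order search results, job candidates, or sites awaiting inspection. When the only goal is position-weighted relevance, nothing is lost by doing so. When the goal includes parity between two groups, the best place for a document depends on the documents that accompany it, and a score cannot see them. Singh, Kash and Ohannessian [2026], henceforth SKO, turned this observation into a theorem: even a score tailored to the query distribution can fail to be optimal.

In this paper, **we prove their theorem with a single adjacent swap**. Take equally relevant documents from two groups, and a position at which the weight drops. Any score will sometimes fill the list with one group down to that position, and with the other group after it. Exchanging the two documents at the boundary costs no utility and moves the disparity toward zero. The one thing to check is that **the swap cannot overshoot enough to cancel its benefit**, and this takes one inequality.

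Section 2 sets up the model and Section 3 recalls scorability. Section 4 states the deterministic and randomized theorems, **under a weaker hypothesis than the original one**, and explains what the new argument saves. The complete proof of both is in Appendix B.1.

### 1.1 Related Work

The closest work is SKO, whose proof is the only earlier one we know. We keep their model and their two-type instance. We also keep their idea of altering the sorted list only on the positive-probability event that it separates the groups. What changes is the central step, which shows that a separated list can be improved. Swaps are a classical tool in rearrangement arguments [Hardy et al., 1934], and they appear in fair ranking both as axioms [Schumacher et al., 2022] and as algorithms [Cachel and Rundensteiner, 2023; Ferrara et al., 2026]. Appendix A says more. The proof relies on no result from these works.

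## 2 Problem Setting

We work in the model of SKO.

**Problem Instances.** An instance $(\mathcal D,\mathsf{rel},\mathsf g)$ is a set of documents, each with a relevance $\mathsf{rel}(d)\in[0,1]$ and a group $\mathsf g(d)\in\{a,b\}$. The pair $(\mathsf{rel}(d),\mathsf g(d))$ is the *type* of $d$. A query $Q$ consists of $m$ independent draws from a distribution $\mathbb P$ on $\mathcal D$, with repeats counted separately.

**Deterministic and Random Ranking.** A deterministic ranking assigns to each query an ordering $\sigma$ of its documents, with $\sigma(i)$ in position $i$. A randomized ranking assigns a distribution over orderings.

**Utility.** Fix real weights $w_1\ge\dots\ge w_m$. An ordering has utility
$$\mathcal U(\sigma,Q)=\sum_{i=1}^m w_i\,\mathsf{rel}(\sigma(i)). \tag{1}$$

**Unfairness.** If $Q$ has $n_a$ documents from group $a$ and $n_b$ from group $b$, then
$$\mathcal V(\sigma,Q)=\Bigg|\frac1{n_a}\sum_{i:\,\mathsf g(\sigma(i))=a}w_i\,\mathsf{rel}(\sigma(i))-\frac1{n_b}\sum_{i:\,\mathsf g(\sigma(i))=b}w_i\,\mathsf{rel}(\sigma(i))\Bigg|, \tag{2}$$
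with $\mathcal V=0$ when a group is absent. SKO write the denominators as $|G_a|$ and $|G_b|$, and their proofs evaluate them as these within-query counts.

**Trade-offs.** The objective at level $\alpha$ is
$$\mathcal T_\alpha(\sigma,Q)=\alpha\,\mathcal U(\sigma,Q)-(1-\alpha)\,\mathcal V(\sigma,Q). \tag{3}$$
For a randomized ranking, each of (1)–(3) is averaged over the sampled ordering. In particular, the expectation sits outside the absolute value in (2).

**Deterministic and Randomized Scoring.** A randomized score attaches a distribution on $\mathbb R$ to each type. Each document in the query draws its value independently from the distribution of its type, and $\sigma_{\mathsf{score}}$ lists the documents by decreasing value. The score is deterministic when all these distributions are point masses.

**Ties.** Two distinct types may not both receive the same constant score. SKO assume this for deterministic scores, and their proof for randomized scores uses it too. Some such convention is necessary, since a constant score with an unrestricted tie-breaker could implement any ranking. A constant score whose ties are broken by perturbation, as SKO propose, is covered by treating the perturbed value as the score. This includes uniformly random tie-breaking. All other ties may be broken by any rule.

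## 3 Scorability

The question is whether a score that knows both the instance and the query distribution can match a ranking that sees the whole query.

**Definition 1 (Scorability, after SKO).** The pair $(\mathcal U,\mathcal V)$ is deterministic (respectively, randomized) *$\alpha$-scorable* if every instance and every distribution $\mathbb P$ admit a deterministic (respectively, randomized) score with
$$\mathbf E_Q\big[\mathcal T_\alpha(\sigma_{\mathsf{score}},Q)\big]=\max_{\sigma_Q}\ \mathbf E_Q\big[\mathcal T_\alpha(\sigma_Q,Q)\big]. \tag{4}$$
The maximum ranges over all deterministic (respectively, randomized) rankings $Q\mapsto\sigma_Q$.

SKO also consider *strong* scorability, which asks for a score that is optimal on every query. Such a score satisfies (4), so a counterexample to Definition 1 refutes the strong notion as well.

## 4 Suboptimality of Scoring

One instance serves throughout. In the *two-type instance*, $\mathcal D$ has one document of type $(1,a)$ and one of type $(1,b)$, and $\mathbb P$ is uniform.

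### 4.1 Deterministic Case

**Theorem 1 (Failure of Deterministic Scorability).** *Let $m\ge3$, let $w$ be non-increasing and not constant, and let $\alpha<1$. On the two-type instance, no deterministic score satisfies (4). Hence $(\mathcal U,\mathcal V)$ is not deterministic $\alpha$-scorable.*

Theorem 1 of SKO reaches this conclusion for non-increasing $w$ such that $w_i+w_{m-i+1}$ is not constant over $i=1,\dots,m-1$. That condition needs at least two indices, so it forces $m\ge3$, and it rules out constant $w$. Their theorem is therefore contained in the one above.

The two proofs differ in how they improve a sorted list. SKO reverse it. Reversal may help, hurt, or do nothing, depending on the group sizes, so they must show that some split of the query makes it help. They compare the two orders for every split, and argue from the resulting linear system that equality throughout would make $w_i+w_{m-i+1}$ constant.

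A swap needs no such search, because **any position where the weights drop will do**. If the drop at the boundary between the groups is $\delta$, the disparity is at least $\delta$, and the swap subtracts a positive amount smaller than $2\delta$. Its absolute value must fall.

### 4.2 Randomized Case

**Theorem 2 (Failure of Randomized Scorability).** *Under the hypotheses of Theorem 1, no randomized score satisfies (4) on the two-type instance. Hence $(\mathcal U,\mathcal V)$ is not randomized $\alpha$-scorable.*

This contains Theorem 2 of SKO, whose hypothesis on $w$ is the one quoted above. It covers Plackett-Luce models, which add independent Gumbel noise to a deterministic score. No separate proof is needed, since we only use that the score separates the groups with positive probability.

## 5 Conclusion and Limitations

The suboptimality of scoring follows from two facts: **a score sometimes separates the groups exactly where the weights drop**, and **one swap improves any such list**. Asymmetry of the weights plays no role. Appendix B.2 records the resulting characterization of scorable weights, with an example that the original theorem does not reach.

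Like the theorems it reproves, the argument concerns per-query unfairness of the realized ordering. It does not apply when disparities are averaged before the absolute value is taken. We do not revisit SKO's quantitative bound for convex weights, their across-query example, or their experiments.

## References

K. Cachel and E. Rundensteiner. Fairer together: Mitigating disparate exposure in Kemeny rank aggregation. *FAccT*, 2023.

C. Calauzènes and N. Usunier. On ranking via sorting by estimated expected utility. *NeurIPS*, 2020.

A. Ferrara, F. Vitale, A. Miyauchi, and F. Bonchi. Fair Bubble Sort: Provably optimal fair ranking with continuous sensitive attributes. arXiv:2611.22352, 2026.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

S. E. Robertson. The probability ranking principle in IR. *Journal of Documentation*, 33(4):294–304, 1977.

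T. Schumacher, M. Lutz, S. Sikdar, and M. Strohmaier. Properties of group fairness metrics for rankings. arXiv:2212.14351, 2022.

A. Singh and T. Joachims. Fairness of exposure in rankings. *KDD*, 2018. arXiv:1802.07281.

S. Singh, I. A. Kash, and M. I. Ohannessian. Scoring is not enough: Addressing gaps in utility-fairness trade-offs for ranking. arXiv:2606.26369, 2026.

## Appendix A. Related Work

### A.1 Scoring Functions

Robertson [1977], responding to an objection of Cooper, traced failures of the probability ranking principle to its treatment of each document in isolation. Calauzènes and Usunier [2020] characterized the ranking losses that are solved by sorting on an expected utility. The notion of scorability for utility-fairness trade-offs, and the discovery that it fails, are due to SKO.

### A.2 Fairness in Ranking

The disparity (2) belongs to the family of exposure measures of Singh and Joachims [2018]. Schumacher et al. [2022] study such measures axiomatically. They observe that exposure difference can penalize the two fully separated orders unequally, which is the asymmetry that reversal exploits. Their monotonicity property describes the direction in which a cross-group swap moves a signed measure. Our proof also needs to control the size of that move, because (2) is an absolute value.

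### A.3 Post-Processing

Cachel and Rundensteiner [2023] swap candidates in a consensus ranking to balance group exposure. Ferrara et al. [2026] use adjacent swaps to reduce a Kendall-type imbalance, starting from a score-sorted list. These works use swaps to construct fair rankings. Here one swap certifies that every score is suboptimal.

## Appendix B. Proofs

### B.1 Proof of Theorems 1 and 2

Since $w$ is non-increasing and not constant, there is a position $p<m$ with $\delta:=w_p-w_{p+1}>0$. Fix any score, deterministic or randomized.

*The score sometimes separates the groups at $p$.* The score distributions of $(1,a)$ and $(1,b)$ are not the same point mass, so we can pick distinct points $x$ and $y$ in their respective supports. The groups play symmetric roles, so assume $x>y$, and fix $t\in(y,x)$. A draw has positive probability of being an $a$-document scored above $t$, and positive probability of being a $b$-document scored below $t$. By independence, with positive probability the first $p$ draws are of the former kind and the rest are of the latter. The sorted list then reads
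$$\underbrace{a\cdots a}_{p}\ \underbrace{b\cdots b}_{m-p}. \tag{5}$$

*One swap improves this list.* Because $w$ is non-increasing, the unfairness of (5) is
$$\Delta=\frac{w_1+\dots+w_p}{p}-\frac{w_{p+1}+\dots+w_m}{m-p}\ \ge\ w_p-w_{p+1}=\delta .$$
Exchanging the documents in positions $p$ and $p+1$ lowers the first numerator by $\delta$ and raises the second by $\delta$. The unfairness becomes $|\Delta-s|$, where $s=\delta/p+\delta/(m-p)$. Since $m\ge3$, one of $p$ and $m-p$ is at least $2$, so
$$0<s\le\tfrac32\,\delta<2\Delta,\qquad\text{and hence}\qquad|\Delta-s|<\Delta .$$
All relevances are equal, so utility is unchanged. As $\alpha<1$, the swap strictly increases $\mathcal T_\alpha$.

Now consider the ranking that sorts by the score and makes this swap whenever the result reads (5). It is deterministic if $\sigma_{\mathsf{score}}$ is. It is never worse than $\sigma_{\mathsf{score}}$, and it is strictly better with positive probability. Its expected trade-off is therefore strictly larger, and (4) fails. ∎

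### B.2 Corollary and Example

**Corollary 1 (Scorable Weights).** *Let $m\ge3$ and $\alpha<1$, and let $w$ be non-increasing. Then $(\mathcal U,\mathcal V)$ is $\alpha$-scorable, in either sense, if and only if $w$ is constant.*

*Proof.* If $w$ is constant, neither (1) nor (2) depends on the ordering, so every score is optimal. Otherwise Theorems 1 and 2 apply. ∎

**Example.** SKO motivate their model partly by site inspections, with weights $w_i=-(i-1)/m$. Here $w_i+w_{m-i+1}$ is constant, so their theorems do not apply, while Theorems 1 and 2 apply for every $m\ge3$.

For $m=3$ the weights are $(0,-\tfrac13,-\tfrac23)$. The lists $abb$ and $aab$ have unfairness $\tfrac12$, and so do their reversals. One swap turns them into $bab$ and $aba$, which have unfairness $0$. A query contains both groups with probability $\tfrac34$, so every deterministic score falls short of the optimum by exactly $\tfrac38(1-\alpha)$.
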